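\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\etr}{\varepsilon_{\rm train}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{assumption}[2]
 {\par\medskip\noindent\textbf{Assumption~#1 (#2).}\itshape\ }{\par\medskip}

\begin{document}
\title[Metric Non-Collapse by Counting Samples in Balls]
{Finite-Sample Metric Non-Collapse for Latent World Models
by Counting Samples in Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bensoussan, Phung and Tran proved that a local--global metric hinge forces
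every approximate empirical minimizer of a latent prediction objective to be
co-Lipschitz and uniformly close to a controlled semiconjugacy. We give a
shorter, self-contained proof of their theorem, with the same regularization
threshold, constants and confidence level. It uses no population loss, no
uniform law of large numbers and no interpolation from $L^2$ of the sampling
law. The only random quantities it estimates are the numbers of samples in
finitely many fixed balls. The same counting argument shows that the capacity
of the model class may grow arbitrarily fast with the sample size.
\end{abstract}
\maketitle

\section{Introduction}

A planner that works in a learned latent space relies on two worst-case
properties: distinct states must have distinct codes, and the latent
transition must be accurate wherever the planner goes. Training controls only
averages over a finite sample. This paper concerns the passage from those
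averages to the worst case.

Let $s_{t+1}=G(s_t,a_t)$ be a controlled system observed through $H$. A latent
model is an encoder $\Phi$ together with a transition $F$. Its state code and
its residual are
\[
\psi=\Phi\circ H,\qquad R(s,a)=\psi(G(s,a))-F(\psi(s),a).
\]
Constant models have zero residual. To exclude them, Bensoussan, Phung and
Tran~\cite{BPT} add two hinge penalties to the prediction loss, one for short
derivatives of $\psi$ and one for distant states with nearby codes. Their
principal result \cite[Theorem~7.11]{BPT} gives both worst-case properties for
all approximate minimizers. Their proof first shows that each empirical loss
is close to its expectation, uniformly over the model class. It then transfers
near-optimality to the expected losses, and finally interpolates from $L^2$ to
$L^\infty$.

The expected losses occur neither in the objective nor in the conclusion, and
the proof can do without them. A Lipschitz defect that is large somewhere is
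large on a ball from a list fixed in advance, and every sample in that ball
adds to the objective. The argument becomes
\[
\boxed{\begin{array}{c}
\text{small empirical objective}\ +\ \text{enough samples in each listed ball}\\
\downarrow\\
\text{all three defects are small everywhere}
\end{array}}
\]

\textbf{What is new.} The theorem belongs to \cite{BPT}, which contains the
only earlier proof we know of. This paper contributes the following.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item One short counting lemma, Lemma~\ref{lem:count}, replaces the uniform
deviation bound \cite[Lemma~7.8]{BPT}, the interpolation inequality
\cite[Lemma~6.1]{BPT} and the population estimates that connect them. No
constant is lost.
\item The comparator is analyzed on the state space alone. The extensions,
inverse charts and partitions of unity behind \cite[Lemmas~7.1--7.3]{BPT} are
not used.
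\item Another list of balls gives a guarantee whose sample size does not
depend on capacity (Proposition~\ref{prop:free}).
\end{enumerate}

\begin{theorem}[Representation and planning theorem of \cite{BPT}, informal
form]
Assume uniform smoothness, coverage and approximation, and let the capacity
and the sample size be large. Above an explicit regularization threshold, with
probability at least $1-\delta$, all approximate empirical minimizers satisfy
\[
\|\psi(s)-\psi(s')\|\ge c_*|s-s'|,\qquad \|R(s,a)\|\le\eta
\qquad\text{for all }s,s',a.
\]
Here $c_*>0$ is explicit, and $\eta$ vanishes with the approximation,
statistical and training errors. For Lipschitz costs and a fixed horizon, a
$\xi$-optimal latent plan is $(\xi+O(\eta/c_*))$-optimal for the true system.
\end{theorem}

The exact statements are Theorem~\ref{thm:main} and Corollary~\ref{cor:plan}.
Section~\ref{sec:related} credits earlier work,
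Sections~\ref{sec:model}--\ref{sec:main} contain the setting and the proof,
Section~\ref{sec:plan} treats planning, and Section~\ref{sec:scope} discusses
scope.

\section{Relation to norming sets, small-ball estimates, and Lipschitz
regression}\label{sec:related}

\paragraph{\bf The original proof.}
From \cite{BPT} we keep the zero-penalty comparator, the division into short
and long chords, the parameter grid and the planning argument. Each takes a
few lines and is proved again here. The interpolation lemma of \cite{BPT} also
uses the fact that a Lipschitz function stays large near its maximum. We apply
this fact to the empirical measure instead of the sampling law.

\paragraph{\bf Norming sets and sampling inequalities.}
Testing the suprema of a whole family on one finite set is the norming-set
idea of Jetter, St\"ockler and Ward~\cite{JSW}. Lemma~\ref{lem:count} is a
random-design relative of the sampling inequalities used for penalized fitting
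by Wendland and Rieger~\cite{WR}.

\paragraph{\bf Small-ball estimates and random covering.}
Bounding an empirical second moment from below by counting large values is the
principle of Mendelson's small-ball method~\cite{Men}. The packing in
Proposition~\ref{prop:free} is standard in the study of random covering radii;
see Reznikov and Saff~\cite{RS}.

\paragraph{\bf Sup-norm bounds in Lipschitz regression.}
The closest antecedent of our counting step is in Schmidt-Hieber and
Zamolodtchikov \cite[Section~4]{SZ}, who bound an empirical squared distance
from below by the number of design points near a point of large error.
Peng~\cite{Peng} extends their method to higher dimensions, and Hong,
Ghoukasian and Kratsios~\cite{HGK} use sample counts in balls under a lower
Ahlfors condition. These papers concern noisy regression rather than the hinge
objective.

\section{Controlled systems and action-conditioned latent models}
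\label{sec:model}

Let $S\subset\R^{d_s}$ be compact and convex with nonempty interior, and let
$A\subset\R^{d_a}$ and $K_Z\subset\R^{d_z}$ be compact. Let $G:S\times A\to S$
be Lipschitz, and let $H$ be a $C^{1,1}$ map from a neighborhood of $S$ to
$\R^{d_x}$. Assumption~A1 of \cite{BPT} yields this setting, with $S$ the
observable factor. Vector norms are Euclidean, derivatives carry the operator
norm, and products carry the sum metric.

For each capacity $W$, let $\mathcal A(W)$ be a class of pairs
$\Phi:\R^{d_x}\to K_Z$, $F:K_Z\times A\to K_Z$, with $\Phi$ of class $C^{1,1}$
near $H(S)$.

\begin{assumption}{B1}{Uniform budgets and approximation}
There are constants, independent of $W$, such that every model satisfies
\[
\sup_S\|D\psi\|\le L_\psi,\qquad \Lip(D\psi;S)\le B_{\rm loc},\qquad
\Lip(F)\le L_F.
\]
There are also a $C^1$ map $\psi_0:S\to K_Z$, numbers $e_W\to0$ and, for large
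$W$, models $(\Phi_W,F_W)\in\mathcal A(W)$ such that, with
$\psi_W=\Phi_W\circ H$ and $C_H=1+\sup_S\|DH\|$,
\begin{equation}\label{eq:approx}
\|\psi_W-\psi_0\|_{C^1(S)}\le C_He_W,\qquad
\sup_{s,a}\|F_W(\psi_0(s),a)-\psi_0(G(s,a))\|\le e_W.
\end{equation}
\end{assumption}

Assumption~A4 of \cite{BPT} asks for uniform Lipschitz and $C^{1,1}$ budgets on
$\Phi$ and $F$, and for
\[
\|\Phi_W-\Phi_0\|_{C^1(H(S))}+\|F_W-F_0\|_{C^1(\psi_0(S)\times A)}\le e_W,
\]
where $\Phi_0\circ H=\psi_0$ and $F_0(\psi_0(s),a)=\psi_0(G(s,a))$. By these
two identities and the chain rule, A4 implies B1. The ambient maps $\Phi_0$
and $F_0$ do not appear in B1, so we have no need to construct them.

\section{The metric hinge and a counting lemma}\label{sec:hinge}

Fix $0<\rho<\diam S$ and consider the compact spaces
\[
M=S\times A,\qquad U=S\times\mathbb S^{d_s-1},\qquad
P=\{(s,s')\in S\times S:|s-s'|\ge\rho\}.
\]
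As in \cite{BPT}, the scale $\rho$ and the margins $\kappa,\alpha>0$ are
assumed to satisfy
\begin{equation}\label{eq:margins}
\kappa<\min_U\|D\psi_0(s)v\|,\qquad
\alpha<\min_P\|\psi_0(s)-\psi_0(s')\|,\qquad
B_{\rm loc}\,\rho\le\kappa/4.
\end{equation}
A model has one \emph{defect} on each space:
\[
u_M=\|R(s,a)\|,\qquad u_U=[\kappa-\|D\psi(s)v\|]_+,\qquad
u_P=[\alpha-\|\psi(s)-\psi(s')\|]_+.
\]
For $Y\in\{M,U,P\}$, fix any constants $L_Y,B_Y$, independent of $W$, such that
every $u_Y$ is $L_Y$-Lipschitz and $u_Y^2\le B_Y$. Norms and positive parts
are $1$-Lipschitz, and $\psi$ is $L_\psi$-Lipschitz on the convex set $S$, so
one may take
\begin{gather*}
L_M=L_\psi\Lip(G)+L_F\max\{L_\psi,1\},\qquad
L_U=\max\{L_\psi,B_{\rm loc}\},\qquad L_P=L_\psi,\\
B_M=(\diam K_Z)^2,\qquad B_U=\kappa^2,\qquad B_P=\alpha^2.
\end{gather*}

\begin{assumption}{B2}{Coverage}
Each $Y\in\{M,U,P\}$ carries a Borel probability measure $\nu_Y$, and there are
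$m_Y,q_Y,h_Y>0$ such that every ball in $Y$ of radius $0<h\le h_Y$ has measure
at least $m_Yh^{q_Y}$.
\end{assumption}

Assumptions~A2--A3 of \cite{BPT} are B2 for particular measures, with
$(q_M,q_U,q_P)=(d_s+d_a,\,2d_s-1,\,2d_s)$. Let $\widehat\nu_Y$ be the empirical
measure of $n$ independent draws from $\nu_Y$. For $\lambda>0$ the objective is
\[
\widehat{\mathcal J}(\Phi,F)=\widehat\nu_M(u_M^2)
+\lambda\bigl(\widehat\nu_U(u_U^2)+\widehat\nu_P(u_P^2)\bigr).
\]
An \emph{$\etr$-approximate minimizer} is a model in $\mathcal A(W)$ with
$\widehat{\mathcal J}\le\inf_{\mathcal A(W)}\widehat{\mathcal J}+\etr$.

We next recall the constants in which the theorem is stated. Fix
$\delta\in(0,1)$ and deterministic radii $r_Y>0$. Let $N_Y$ be the least number
of balls of radius $r_Y$ in $C(Y)$ that cover
$\{u_Y^2:(\Phi,F)\in\mathcal A(W)\}$; it is finite by the Arzel\`a--Ascoli
theorem. Put
\begin{gather*}
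\varepsilon_Y=2r_Y+B_Y\sqrt{\frac{\log(6N_Y/\delta)}{2n}},\qquad
\varepsilon=\max\{\varepsilon_M,\ \varepsilon_U+\varepsilon_P\},\\
\Theta_Y(t)=2\max\Bigl\{\bigl(L_Y^{q_Y}t/m_Y\bigr)^{1/(q_Y+2)},\
\bigl(t/(m_Yh_Y^{q_Y})\bigr)^{1/2}\Bigr\}.
\end{gather*}
For fixed $W$, taking the radii small and then $n$ large makes $\varepsilon$
as small as we wish. The function $\Theta_Y$ is increasing, with inverse
\begin{equation}\label{eq:inverse}
\Theta_Y^{-1}(\tau)=\frac{\tau^2}{4}\,m_Y
\min\Bigl\{\frac{\tau}{2L_Y},\,h_Y\Bigr\}^{q_Y}\qquad(\tau>0),
\end{equation}
where $\tau/0=\infty$.

Our one probabilistic tool is Chernoff's binomial bound~\cite{Che}: if
$\nu_Y(E)\ge p>0$ and $\sigma>0$, then
\begin{equation}\label{eq:binomial}
\mathbb P\bigl(\widehat\nu_Y(E)\le p-\sigma\bigr)\le e^{-n\sigma^2/(2p)}.
\end{equation}
Indeed, for $\theta=\sigma/p$, Markov's inequality for
$e^{-\theta n\widehat\nu_Y(E)}$ bounds the left side by
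$e^{n\theta(p-\sigma)}(1-p(1-e^{-\theta}))^n
\le e^{n(p\theta^2/2-\theta\sigma)}$, because
$1-e^{-\theta}\ge\theta-\theta^2/2$.

\begin{lemma}[From a sample average to a maximum]\label{lem:count}
Fix $Y\in\{M,U,P\}$ and $t>0$. With probability at least $1-\delta/6$, every
model in $\mathcal A(W)$ satisfies
\[
\widehat\nu_Y(u_Y^2)\le t-\varepsilon_Y
\quad\Longrightarrow\quad \max_Y u_Y\le\Theta_Y(t).
\]
\end{lemma}

\begin{proof}
Put $\tau=\Theta_Y(t)$, $h=\min\{\tau/(2L_Y),h_Y\}$ and $p=m_Yh^{q_Y}\le1$. Then
$t=p\tau^2/4$ by \eqref{eq:inverse}. We drop the subscript $Y$ and assume
$\tau^2<B$, since otherwise the conclusion always holds.

Let $g_1,\dots,g_N$ be the centers of the cover. Choose a maximum point $y_j$
of $g_j$, and let $E_j\subset Y$ be the ball of radius $h$ about $y_j$. These
balls do not depend on the sample. Put $\sigma=\sqrt{2\log(6N/\delta)/n}$. By
\eqref{eq:binomial} and a union bound, with probability at least $1-\delta/6$
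we have $\widehat\nu(E_j)>p-\sigma$ for all $j$.

On this event, suppose that $\max u>\tau$, and choose $j$ with
$\|u^2-g_j\|_\infty\le r$. For $y\in E_j$,
\[
\tau^2-2r<g_j(y_j)-r\le u(y_j)^2\le\bigl(u(y)+\tau/2\bigr)^2
\le2u(y)^2+\tau^2/2.
\]
Hence $u^2+r\ge\frac{\tau^2}{4}\mathbf 1_{E_j}$ on all of $Y$. Averaging over
the sample gives
\[
\widehat\nu(u^2)\ge\frac{\tau^2}{4}(p-\sigma)-r
>t-\frac{B\sigma}{2}-2r=t-\varepsilon_Y.\qedhere
\]
\end{proof}

\section{Finite-sample non-collapse and controlled semiconjugacy}
\label{sec:main}

Assumptions B1, B2 and \eqref{eq:margins} are in force from now on.

\subsection{The comparator}
The first two inequalities in \eqref{eq:margins} are strict, and
$\psi_W\to\psi_0$ in $C^1(S)$. So for all large $W$ the model $(\Phi_W,F_W)$
has $u_U\equiv0$ and $u_P\equiv0$. Call such $W$ \emph{margin-clearing}. By
\eqref{eq:approx}, this model also satisfies
\begin{align*}
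u_M(s,a)&\le\|(\psi_W-\psi_0)(G(s,a))\|+\|\psi_0(G(s,a))-F_W(\psi_0(s),a)\|
+L_F\|(\psi_0-\psi_W)(s)\|\\
&\le\bigl(1+(1+L_F)C_H\bigr)e_W=:\sqrt{\beta(W)}.
\end{align*}
This $\beta(W)$ is the approximation error of \cite{BPT}. For margin-clearing
$W$ we therefore have
\begin{equation}\label{eq:comparator}
\widehat{\mathcal J}(\Phi_W,F_W)\le\beta(W)
\qquad\text{for every sample and every }\lambda.
\end{equation}

\subsection{The representation theorem}

\begin{theorem}[{Metric non-collapse and semiconjugacy
\cite[Theorem~7.11]{BPT}}]\label{thm:main}
Let $W$ be margin-clearing and $\etr\ge0$. Suppose that
\[
\varepsilon<P^*:=\min\{\Theta_U^{-1}(\kappa/2),\,\Theta_P^{-1}(\alpha/2)\},
\qquad
\lambda\ge\frac{\beta(W)+\varepsilon+\etr}{P^*-\varepsilon}.
\]
With probability at least $1-\delta$, all $\etr$-approximate minimizers satisfy,
for all $s,s'\in S$ and $a\in A$,
\begin{align}
\|\psi(s)-\psi(s')\|&\ge c_*|s-s'|,
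&c_*&:=\min\Bigl\{\frac\kappa4,\frac{\alpha}{2\diam S}\Bigr\},
\label{eq:colip}\\
\|R(s,a)\|&\le\eta,
&\eta&:=\Theta_M\bigl(\beta(W)+2\varepsilon+\etr\bigr).\label{eq:semi}
\end{align}
Along a sequence $W=W(n)$, one has $\eta\to0$ if $\beta(W)$, $\varepsilon$ and
$\etr$ tend to zero.

In the finite-parametric case, each $u_Y^2\in C(Y)$ is a $\Lambda_W$-Lipschitz
function of a parameter in a subset of $([-R_W,R_W]^{d_W},\ell^\infty)$, and
$R_W\Lambda_W$ grows at most polynomially in $W$. Then $r_Y=B_Y/\sqrt n$ gives
$\varepsilon\to0$ whenever $d_W(\log n+\log W)/n\to0$.
\end{theorem}

\begin{proof}
Put $b=\beta(W)+\varepsilon+\etr$. By \eqref{eq:comparator}, an approximate
minimizer has $\widehat{\mathcal J}\le b$. Thus
\[
\widehat\nu_M(u_M^2)\le b,\qquad
\widehat\nu_U(u_U^2)+\widehat\nu_P(u_P^2)\le b/\lambda\le P^*-\varepsilon.
\]
Apply Lemma~\ref{lem:count} with $t=b+\varepsilon$ on $M$, and with $t=P^*$ on
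$U$ and $P$. Outside an event of probability at most $\delta/2$, all approximate
minimizers satisfy
\begin{equation}\label{eq:defects}
u_M\le\eta,\qquad u_U\le\kappa/2,\qquad u_P\le\alpha/2\qquad\text{everywhere}.
\end{equation}
The first bound is \eqref{eq:semi}. Let $h=|s-s'|$. If $h\ge\rho$, the third
bound gives $\|\psi(s')-\psi(s)\|\ge\alpha/2\ge c_*h$. If $h<\rho$, the second
bound, Taylor's formula on the segment $[s,s']\subset S$ and
\eqref{eq:margins} give
\[
\|\psi(s')-\psi(s)\|\ge\|D\psi(s)(s'-s)\|-\tfrac12B_{\rm loc}h^2
\ge\bigl(\tfrac\kappa2-\tfrac\kappa8\bigr)h\ge c_*h.
\]
This proves \eqref{eq:colip}.

The convergence of $\eta$ holds because $\Theta_M$ is independent of $W$ and
$\Theta_M(0+)=0$. In the parametric case, cut the box into cubes of side at
most $r_Y/\Lambda_W$, and choose one admissible parameter in each cube that
contains any. This gives $N_Y\le(1+2R_W\Lambda_W/r_Y)^{d_W}$. Hence
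$\log N_Y=O(d_W(\log n+\log W))=o(n)$, and $\varepsilon\to0$.
\end{proof}

\begin{remark}
The proof works equally with $b=\beta(W)+\etr$. So $\varepsilon$ can be deleted
from the numerator of the threshold, and $2\varepsilon$ can be replaced by
$\varepsilon$ in $\eta$. Alternatively, one may keep the stated formulas and
let $\beta(W)$ be any bound on the \emph{mean} $\nu_M(u_M^2)$ of a fixed model
with $u_U\equiv u_P\equiv0$. By Hoeffding's inequality~\cite{Hoe}, an average
of $n$ independent $[0,B]$-valued variables exceeds its mean by $x>0$ with
probability at most $e^{-2nx^2/B^2}$. That model therefore has
$\widehat{\mathcal J}\le\beta(W)+\varepsilon$ except with probability
$\delta/6$, and the rest of the proof is unchanged.
\end{remark}

\subsection{A guarantee independent of capacity}
The cover in Lemma~\ref{lem:count} served only to place the balls, in a way
that reproduces the constants of \cite{BPT}. They can also be placed without
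reference to the models. The following complement is not needed for
Theorem~\ref{thm:main}.

\begin{proposition}[One event for all capacities]\label{prop:free}
Let $\tau_M>0$, $\tau_U=\kappa/2$, $\tau_P=\alpha/2$ and
$p_Y=m_Y\min\{\tau_Y/(6L_Y),h_Y\}^{q_Y}$. Suppose that
$np_Y\ge8\log(3/(\delta p_Y))$ for each $Y$. With probability at least
$1-\delta$, the following holds simultaneously for all margin-clearing $W$ and
all $\lambda>0$, $\etr\ge0$ with
\[
8\bigl(\beta(W)+\etr\bigr)\le
\min\{p_M\tau_M^2,\ \lambda p_U\tau_U^2,\ \lambda p_P\tau_P^2\}:
\]
every $\etr$-approximate minimizer satisfies \eqref{eq:colip} and
$\sup_M\|R\|\le\tau_M$.
\end{proposition}

\begin{proof}
In $Y$, take a maximal disjoint family of balls of radius
$h=\min\{\tau_Y/(6L_Y),h_Y\}$. It has at most $1/p_Y$ members. By
\eqref{eq:binomial}, all of them have empirical mass above $p_Y/2$, except with
probability at most $p_Y^{-1}e^{-np_Y/8}\le\delta/3$. Suppose $u_Y(y)>\tau_Y$.
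By maximality, one of the balls lies entirely within distance $3h$ of $y$. On it
$u_Y>\tau_Y/2$, so $\widehat\nu_Y(u_Y^2)>p_Y\tau_Y^2/8$. For an approximate
minimizer this contradicts \eqref{eq:comparator}. Hence $u_Y\le\tau_Y$ for each
$Y$, and \eqref{eq:colip} follows as it did from \eqref{eq:defects}.
\end{proof}

In particular, fix $\lambda$ and $\delta$, let $\etr\to0$, and let
$W(n)\to\infty$ at any speed. For large $n$ the proposition applies with
\[
\tau_M=C\Bigl[(\beta(W)+\etr)^{1/(q_M+2)}+\bigl((\log n)/n\bigr)^{1/q_M}\Bigr],
\]
where $C$ depends only on $L_M,m_M,q_M$. By comparison, when $L_M>0$ the
modulus $\eta$ in \eqref{eq:semi} is at least of order $n^{-1/(2q_M+4)}$.

\section{Deterministic planning as a corollary}\label{sec:plan}

Fix a model satisfying \eqref{eq:colip}--\eqref{eq:semi}. Let the costs
$\ell:S\times A\to\R$ and $g:S\to\R$ be continuous, and Lipschitz in the state
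with constants $L_\ell$ and $L_g$. Let the latent costs $\widehat\ell(z,a)$ and
$\widehat g(z)$ be Lipschitz in $z\in K_Z$ with constants $\widehat L_\ell$ and
$\widehat L_g$, and suppose that for all $s,a$
\[
|\widehat\ell(\psi(s),a)-\ell(s,a)|\le\varepsilon_\ell,\qquad
|\widehat g(\psi(s))-g(s)|\le\varepsilon_g.
\]
For $s_0\in S$ and $\mathbf a\in A^T$, let $s_{t+1}=G(s_t,a_t)$,
$z_0=\psi(s_0)$ and $z_{t+1}=F(z_t,a_t)$. Put
\[
J_{\rm true}(\mathbf a)=\sum_{t=0}^{T-1}\ell(s_t,a_t)+g(s_T),\qquad
J_{\rm lat}(\mathbf a)=\sum_{t=0}^{T-1}\widehat\ell(z_t,a_t)+\widehat g(z_T).
\]

\begin{corollary}[{Planning transfer \cite[Corollary~8.3]{BPT}}]
\label{cor:plan}
Let $C_t=\sum_{j=0}^{t-1}L_F^j$ and
$\Delta_T=\eta\bigl(\widehat L_\ell\sum_{t=0}^{T-1}C_t+\widehat L_gC_T\bigr)$.
If $J_{\rm lat}(\widehat{\mathbf a})\le\inf J_{\rm lat}+\xi$, then
\[
J_{\rm true}(\widehat{\mathbf a})-\inf J_{\rm true}
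\le2(\Delta_T+T\varepsilon_\ell+\varepsilon_g)+\xi.
\]
There are latent costs with $\varepsilon_\ell=\varepsilon_g=0$,
$\widehat L_\ell=L_\ell/c_*$ and $\widehat L_g=L_g/c_*$.
\end{corollary}

\begin{proof}
By \eqref{eq:semi}, $\|\psi(s_{t+1})-z_{t+1}\|\le\eta+L_F\|\psi(s_t)-z_t\|$, so
$\|\psi(s_t)-z_t\|\le\eta C_t$. Summing the cost differences gives
$|J_{\rm true}-J_{\rm lat}|\le E:=\Delta_T+T\varepsilon_\ell+\varepsilon_g$ on
$A^T$. For every $\mathbf a$, therefore,
\[
J_{\rm true}(\widehat{\mathbf a})\le J_{\rm lat}(\widehat{\mathbf a})+E
\le J_{\rm lat}(\mathbf a)+\xi+E\le J_{\rm true}(\mathbf a)+\xi+2E.
\]
For the last assertion, use McShane's formula~\cite{McS}:
\[
\widehat\ell(z,a)=\min_{s'\in S}
\bigl\{\ell(s',a)+(L_\ell/c_*)\|z-\psi(s')\|\bigr\}.
\]
This is $(L_\ell/c_*)$-Lipschitz in $z$. At $z=\psi(s)$, \eqref{eq:colip} shows
that each term is at least $\ell(s,a)$, with equality for $s'=s$. Define
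$\widehat g$ in the same way.
\end{proof}

\section{Discussion: scope}\label{sec:scope}

The hypotheses of \cite{BPT} imply ours, so the whole of their theorem is
recovered. The proof does not need closed model classes, differentiable
transitions, or independence among the three samples. It does need the
coverage condition and budgets that are uniform in $W$. The spline
construction of \cite{BPT}, which gives an example of classes satisfying the
hypotheses, is a separate result and is not reproved here.

\section{Conclusion}

Metric non-collapse and uniform semiconjugacy follow from a binomial tail
bound, one pointwise inequality between a squared defect and the indicator of
a ball, and Taylor's formula. Centering the balls at the maxima of a cover
gives the constants of \cite{BPT}. Taking them from a packing of the domain
removes capacity from the sample size.

\end{document}
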